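\documentclass[journal,10pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{cite}
\usepackage{tikz}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\bA{\mathbf{A}}
\def\ba{\mathbf{a}}
\def\bb{\mathbf{b}}
\def\be{\mathbf{e}}
\def\bj{\mathbf{j}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\one{\mathbf{1}}
\def\zero{\mathbf{0}}
\def\Lik{\mathcal{L}}
\def\Ker{\mathcal{U}}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Block Sums Are the Only Linear Filters of Quantized I.I.D.\ Gaussian Data That Preserve Logconcavity in Location at Every Step Size}
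\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Logconcave noise gives a logconcave likelihood under any quantizer with convex regions. A linear filter placed before a uniform converter keeps the regions convex, but one placed after it generally does not. How much of the guarantee is left? We study repeated samples of one quantity in i.i.d.\ noise, read by a uniform converter without saturation. For Gaussian noise, we prove that an integer linear filter keeps the likelihood logconcave in the location at every step size if and only if it is equivalent to summing disjoint blocks of samples. Even a sum of two or more samples has two limits. With Laplace, logistic, exponential or Gumbel noise, large outputs lose logconcavity in the location, however fine the step. Joint logconcavity in location and scale fails for every logconcave noise.
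\end{abstract}
\begin{IEEEkeywords}
Likelihood, Logconcavity, Quantization, Frame averaging, Digital filters, Negative association.
\end{IEEEkeywords}

\section{Introduction}
The output of an analog-to-digital converter (ADC) is often filtered before it is stored. Cameras add up frames, oversampled converters average their samples, and aggregation protocols release only the sum of many rounded reports. Inference must then rely on the likelihood of the filter output. In this paper, we study when that likelihood is logconcave.

Our starting point is the theorem of del Aguila Pla, Boquet-Pujadas and Jald\'en~\cite{Pla2022}, which builds on \cite{Prekopa1973,Pratt1981,Burridge1982}. If the noise is logconcave and the quantization regions are convex, the likelihood is jointly logconcave in the location and in a scalar scale parameter. One would like to extend this to an ADC followed by a linear filter, because linear maps do no harm to continuous data. However, the regions of that combined quantizer are unions of lattice cubes (see Figure~\ref{fig:regions}). The likelihood becomes a sum of logconcave functions, and the argument of \cite{Pla2022} no longer applies.

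Earlier work does not decide the matter. Fotakis \emph{et al.}~\cite{Fotakis2021} show that fitting a Gaussian mean is NP-hard for general nonconvex regions, while convex regions admit efficient algorithms~\cite{Kalavasis2026}. Local convergence is known for the nonconvex regions of self-selection models~\cite{Kalavasis2025}. Dither theory \cite{Schuchman1964,Widrow2008} describes the bias and variance of averaged ADC outputs. The likelihood methods of \cite{Moschitta2015,Rapp2019} use all the quantized samples, or their histogram. For arrays of identical 1-bit converters~\cite{Patel2010}, the sum is a sufficient statistic, so \cite{Pla2022} applies directly. We know of no earlier result on likelihood logconcavity for sums of multilevel outputs, where sufficiency is lost.

We consider repeated samples of one quantity in i.i.d.\ noise and a uniform ADC without saturation. Our main result classifies all integer linear filters, with any number of inputs and outputs, under Gaussian noise. Sums over disjoint blocks preserve logconcavity in the location at every step size, although their regions are not convex. Every filter that is not equivalent to such sums fails once the step is coarse enough. We then show that neither of the two other freedoms in \cite{Pla2022} is available, even for a plain sum. The noise cannot be an arbitrary logconcave one, and no logconcave noise gives joint logconcavity with the scale.

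Two of our tools are borrowed. One is the negative dependence of logconcave variables conditioned on their sum \cite{Efron1965,JoagDev1983}. The other is the Fourier analysis of the rounding error \cite{Schuchman1964,Widrow2008}, which we apply to an exponentially tilted noise.

Section~\ref{sec:analog} recalls what happens when the filter precedes the ADC. Section~\ref{sec:digital} states our result for the opposite order. Section~\ref{sec:proofs} and the Appendix contain the proofs.

\section{Logconcavity for Analog Filtering}\label{sec:analog}
We use the parametrization of \cite{Pla2022}, specialized to $n$ samples of one quantity:
\begin{equation}\label{eq:model}
\by=\psi^{-1}(x\one+\bw)\in\R^n .
\end{equation}
Here, $x\in\R$ is the location, $\psi>0$ is the scale, $\one$ is the all-ones vector, and the entries of $\bw$ are i.i.d.\ with a logconcave pdf $f$. The ADC is the entrywise floor $\lfloor\cdot\rfloor$, so $\psi$ is also the step size in units of the noise. A \emph{filter} is an integer matrix $\bA$ with $n$ columns. Rational coefficients reduce to this case by rescaling the output. We write $\be_i$ for the standard basis vectors and $\one_P$ for the indicator vector of a set $P$.

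The following benchmark is a direct consequence of known results.

\begin{proposition}[Analog Filters Preserve Logconcavity]\label{prop:analog}
Let $\bA$ have full row rank $\rho$. Under \eqref{eq:model}, the likelihoods of $\bA\by$ and of $\lfloor\bA\by\rfloor$ are jointly logconcave in $(x,\psi)$.
\end{proposition}
\begin{proof}
The pdf $f_{\bA\bw}$ of $\bA\bw$ is logconcave~\cite{Prekopa1973}, and the first likelihood is $\psi^{\rho}f_{\bA\bw}(\psi\bA\by-x\bA\one)$. The regions of $\by\mapsto\lfloor\bA\by\rfloor$ are intersections of slabs, so \cite[Theorem~3b]{Pla2022} covers the second.
\end{proof}

\begin{figure}
\centering
\begin{tikzpicture}[scale=0.6]
\begin{scope}
\fill[orange!45] (-2,2)--(2,-2)--(3,-2)--(-2,3)--cycle;
\draw[gray!50] (-2,-2) grid (3,3);
\draw[dashed,thick] (-2,-2)--(3,3);
\node at (-2.6,2.6) {a)};
\end{scope}
\begin{scope}[xshift=7cm]
\foreach \k in {-2,...,2}{\fill[orange!45] (\k,{-(\k)}) rectangle ++(1,1);}
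\draw[gray!50] (-2,-2) grid (3,3);
\draw[dashed,thick] (-2,-2)--(3,3);
\node at (-2.6,2.6) {b)};
\end{scope}
\end{tikzpicture}
\caption{The regions a) $\lfloor y_1+y_2\rfloor=0$ and b) $\lfloor y_1\rfloor+\lfloor y_2\rfloor=0$. The noiseless signal moves along the dashed line.\label{fig:regions}}
\end{figure}

\section{Logconcavity for Digital Filtering}\label{sec:digital}
We now exchange the filter and the ADC. The likelihood of an output $\bz$ is
\begin{equation}\label{eq:lik}
\Lik(x,\psi;\bz)\coloneqq\Prob\bigl[\bA\lfloor\by\rfloor=\bz\bigr].
\end{equation}
Samples that share a nonzero column of $\bA$ form a \emph{block}, and $\bz$ depends only on the sums of the quantized samples within blocks. We call $\bA$ a \emph{block sum} if its distinct nonzero columns are linearly independent. This holds exactly when $\bz$ also determines those sums. The identity and the plain sum $\one^{\mathrm T}$ are block sums. A weighted average with two different nonzero weights is not, and neither is the overlapping pair $\bj\mapsto(j_1+j_2,\,j_2+j_3)$.

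\begin{theorem}[The Extent of Logconcavity Under Digital Filtering]\label{th:main}
Consider the model \eqref{eq:model} and the likelihood \eqref{eq:lik}.
\begin{enumerate}
\item[a)] Let the noise be Gaussian. If $\bA$ is a block sum, then $\Lik(x,\psi;\bz)$ is logconcave in $x$ for all $\psi$ and $\bz$. Otherwise, there is a $\bz$ such that, for all sufficiently large $\psi$, it is not logconcave in $x$.
\item[b)] Let $\bA=\one^{\mathrm T}$, $n\ge2$ and $\psi>0$. Let the noise be Laplace, logistic, exponential or Gumbel, possibly with independent Gaussian noise of any variance added. Then, for all sufficiently large $z$, $\Lik(x,\psi;z)$ is not logconcave in $x$. For pure Laplace noise and any $K$, there are outputs $z,z'$ such that $\Lik(x,\psi;z)\Lik(x,\psi;z')$ has at least $K$ local maxima in $x$.
\item[c)] Let $\bA=\one^{\mathrm T}$ and $n\geq2$. For every logconcave pdf $f$, the function $(x,\psi)\mapsto\Lik(x,\psi;0)$ has a nonconvex superlevel set. In particular, it is not jointly logconcave.
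\end{enumerate}
\end{theorem}

The positive half of a) extends at once to linear inverse problems. Suppose that each entry of $\mathbf{S}\mathbf{x}$ is read several times in independent Gaussian noise of known variance, and that only the sum of its readings is stored. The likelihood is a product of logconcave functions of the entries of $\mathbf{S}\mathbf{x}$. Exact maximum likelihood estimation of $\mathbf{x}$ from averaged frames is therefore a convex problem.

\begin{remark}[Failure at a Typical Output]
The failures in b) occur at outlying outputs, and the local maxima we construct are shallow. Failure is not confined to outliers, however. Take three samples, $\psi=1$, and noise uniform on $[-1,1]$. For their sum, $8\Lik(x,1;0)$ equals $(1+x)^3$ on $[-1,0]$ and $1+6x(1-x)$ on $[0,1]$. The slope of $\log\Lik$ jumps from $3$ to $6$ at $x=0$.
\end{remark}

We prove Theorem~\ref{th:main} at the end of the next section.

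\section{Mathematical Study of Logconcavity Under Digital Filtering}\label{sec:proofs}
Shifting or positively rescaling the noise amounts to an affine change of $(x,\psi)$, so we take each noise in its standard form. We write $\phi$ for the standard normal pdf and $\bar\Phi$ for its upper tail.

We begin with sums in Gaussian noise. The second derivative of their log-likelihood is a conditional variance minus an average curvature, so we need to bound the variance. Let $(p_l)_{l\in\Z}$ be a positive logconcave pmf and let $n\ge2$. Let $J_1,\dots,J_n$ be i.i.d.\ draws from it \emph{conditioned} on $\sum_iJ_i=z$, and put $\nu_l=\Prob[J_1=l]$. The first bound is classical, and we recall its proof.

\begin{lemma}[Fixing the Sum Creates Negative Correlation \cite{Efron1965,JoagDev1983}]\label{lem:na}
If $F\colon\Z\to\R$ is monotone and $F(J_1)$ has finite variance, then $\Var\sum_iF(J_i)\le n\Var F(J_1)$.
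\end{lemma}
\begin{proof}
For $n\geq3$, the $(n-2)$-fold convolution $q$ of $p$ is logconcave~\cite{Keilson1971}. Given $J_1=l$, the pmf of $J_2$ at $j$ is proportional to $p_jq_{z-l-j}$. The ratio $q_{z-l-1-j}/q_{z-l-j}$ is nonincreasing in $j$, so $J_2$ decreases stochastically as $l$ grows. For $n=2$, this is obvious. Hence, $F(J_1)$ and $\E[F(J_2)\mid J_1]$ are oppositely monotone in $J_1$, and their covariance is at most zero. By exchangeability, all cross terms in the variance are at most zero.
\end{proof}

This bound is too weak for coarse steps. It ignores that adding an affine function to $F$ leaves the left-hand side unchanged. The next bound depends on $F$ only through its second differences.

\begin{lemma}[Second Differences Control the Variance]\label{lem:var}
Assume that $r_l\coloneqq\sqrt{p_{l-1}p_{l+1}}/p_l\le1/4$ for all $l$. For a bounded $F$, let $d_l=2F(l)-F(l-1)-F(l+1)$. Then,
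\[
\Var\sum_{i}F(J_i)\le1.07\,n\Bigl(\sum_l|d_l|\sqrt{r_l\nu_l}\Bigr)^2 .
\]
\end{lemma}
\begin{proof}
The pmf $\nu$ is the product of $p$ and a logconcave sequence, so $\nu_{l-1}\nu_{l+1}\le r_l^2\nu_l^2$. Fix $l$. At least one of $\nu_{l\pm1}$ is at most $r_l\nu_l$. Suppose that $\nu_{l+1}$ is. Then $\nu_{l+k+1}/\nu_{l+k}\le16^{-k}r_l$ for $k\geq0$, and so $\nu_{l+k}\le4^{1-k^2}r_l\nu_l$ for $k\ge1$. Let $Y_l=\sum_i(J_i-l)_+$. Lemma~\ref{lem:na} gives
\[
\Var Y_l\le n\,r_l\nu_l\sum_{k\ge1}k^24^{1-k^2}\le1.07\,n\,r_l\nu_l .
\]
If instead $\nu_{l-1}\le r_l\nu_l$, we obtain the same bound from $\sum_i(l-J_i)_+$, which differs from $Y_l$ by a constant.

Comparing second differences shows that $F(j)$ is an affine function of $j$ minus
\[
\sum_{l\ge0}d_l(j-l)_++\sum_{l<0}d_l(l-j)_+ .
\]
We sum this over $j=J_1,\dots,J_n$. The affine part becomes a constant, and Minkowski's inequality bounds the standard deviation by $\sum_l|d_l|\sqrt{\Var Y_l}$.
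\end{proof}

To apply these lemmas, let $h=\psi/2$ and $g(t)=\int_{t-h}^{t+h}\phi$. Let $m(t)$ and $v(t)$ be the mean and variance of the pdf proportional to $e^{-(s-t)^2/2}$ on $s\in[-h,h]$. Differentiation gives $(\log g)'=m-t$, $m'=v$, and
\begin{equation}\label{eq:kappa}
\kappa\coloneqq1-v=\frac{(h+m)\phi(h+t)+(h-m)\phi(h-t)}{g}>0 .
\end{equation}
We also define
\begin{align*}
d(t)&\coloneqq2m(t)-m(t-2h)-m(t+2h),\\
r(t)&\coloneqq\sqrt{g(t-2h)g(t+2h)}\big/g(t).
\end{align*}

\begin{lemma}[Sums Preserve Logconcavity in Gaussian Noise]\label{lem:sum}
For Gaussian noise and $\bA=\one^{\mathrm T}$, $\Lik(x,\psi;z)$ is logconcave in $x$ for all $n$, $\psi$ and $z$.
\end{lemma}
\begin{proof}
One quantized sample equals $l$ with probability $p_l=g(t_l)$, where $t_l=(2l+1)h-x$. Since $(\log g)''=-\kappa<0$, this pmf is logconcave and the case $n=1$ is settled. For $n\ge2$, we differentiate $\Lik=\sum_{j_1+\dots+j_n=z}\prod_ip_{j_i}$ term by term, as the Gaussian decay of $g$ permits. Because $\sum_it_{J_i}$ is not random, we obtain
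\begin{equation}\label{eq:hess}
\partial_x^2\log\Lik=\Var\sum_im(t_{J_i})-n\E\kappa(t_{J_1}).
\end{equation}

Let $h\le1$. The function $m$ is increasing, and $m^2+v\le h^2$. By Lemma~\ref{lem:na}, \eqref{eq:hess} is at most $n\E[(m^2+v)(t_{J_1})]-n\le0$.

Let $h\geq1$. Lemma~\ref{lem:gauss} in the Appendix shows that $r\le1/4$ and that
\begin{equation}\label{eq:Gamma}
\Theta\coloneqq\sum_ld(t_l)^2\,\frac{r(t_l)}{\kappa(t_l)}\le0.9 .
\end{equation}
By Lemma~\ref{lem:var} and the Cauchy--Schwarz inequality, the variance in \eqref{eq:hess} is at most $1.07\,n\,\Theta\sum_l\nu_l\kappa(t_l)$. This is less than $n\E\kappa(t_{J_1})$.
\end{proof}

We turn to the converse for general filters. Zero columns do not affect \eqref{eq:lik}, so we delete them. For $\bj\in\Z^n$ and each attainable $\bz$, let
\[
D_{\bj}(t)\coloneqq\sum_i\operatorname{dist}\bigl(t,[j_i,j_i+1]\bigr)^2,\quad
R_{\bz}\coloneqq\min_{\bA\bj=\bz}D_{\bj}.
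\]
Each $D_{\bj}$ is continuously differentiable. On a bounded interval, only finitely many $\bj$ can attain the minimum. We call $\bA$ \emph{admissible} if every $R_{\bz}$ is convex.

\begin{lemma}[Coarse Steps Force Admissibility]\label{lem:limit}
Let the noise be Gaussian. If $R_{\bz}$ is not convex, then, for all sufficiently large $\psi$, $\Lik(x,\psi;\bz)$ is not logconcave in $x$. If $R_{\bz}$ is convex, then any two minimizers $\bj,\bj'$ at a point $t$ satisfy
\begin{equation}\label{eq:slopes}
D_{\bj}'(t)=D_{\bj'}'(t).
\end{equation}
\end{lemma}
\begin{proof}
The value $\Lik(\psi t,\psi;\bz)$ is the probability that $t\one+\bw/\psi$ falls in a union of cubes at squared distance $R_{\bz}(t)$ from $t\one$. It is at most $\Prob[\|\bw\|_2^2\ge\psi^2R_{\bz}(t)]$. It is at least the probability of any small ball inside the union, which we may place arbitrarily close to a nearest point. Thus, $-2\psi^{-2}\log\Lik(\psi t,\psi;\bz)\to R_{\bz}(t)$ as $\psi\to\infty$, and the first claim follows. For the second, a supporting line of $R_{\bz}$ at $t$ touches both $D_{\bj}$ and $D_{\bj'}$ from below.
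\end{proof}

\begin{lemma}[Admissible Filters Reveal the Total Sum]\label{lem:total}
If $\bA$ is admissible, $\bv\in\Z^n$ and $\bA\bv=\zero$, then $\sum_iv_i=0$.
\end{lemma}
\begin{proof}
Suppose first that $\bv\in\{0,1\}^n$ and $v_i=1$. Let $\bz=\bA\be_i\neq\zero$. The vectors $\be_i$ and $\be_i-\bv$ give $R_{\bz}(1)=R_{\bz}(0)=0$, so $R_{\bz}(1/2)=0$. This is impossible, since $D_{\bj}(1/2)=0$ only for $\bj=\zero$.

Consequently, for $\bz=\zero$, the only minimizer at $t=1$ is $\bj=\zero$. Suppose that some $\bj\neq\zero$ is a minimizer at a larger $t$, and take the first such $t$. By continuity, $\zero$ is still a minimizer there. Let $\mathbf p$ be the point of $\bj+[0,1]^n$ nearest to $t\one$. Equality of values and \eqref{eq:slopes} give
\[
\sum_i(t-p_i)^2=n(t-1)^2,\qquad\sum_i(t-p_i)=n(t-1).
\]
This is the equality case of the Cauchy--Schwarz inequality, so $\mathbf p=\one$. As $t>1$, this forces $\bj=\zero$, a contradiction.

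Hence, $D_{\pm\bv}\ge D_{\zero}$ on $[1,\infty)$ for every integer $\bv$ in the kernel. For large $t$, this reads $\sum_i(t-1\mp v_i)^2\ge n(t-1)^2$. Letting $t\to\infty$ proves the claim.
\end{proof}

We now work with sums within blocks. Let $\ba_1,\dots,\ba_B$ be the distinct columns of an admissible $\bA$, let $k_1,\dots,k_B$ be the block sizes, and let
\[
\Ker\coloneqq\Bigl\{\bu\in\Z^B:\sum_cu_c\ba_c=\zero\Bigr\}.
\]
Our goal is to show that $\Ker=\{\zero\}$. By Lemma~\ref{lem:total}, the entries of each $\bu\in\Ker$ sum to zero.

For $\bb\in\Z^B$, let $\bj(\bb)\in\Z^n$ be a vector whose entries in block $c$ sum to $b_c$ and differ by at most one. Among all vectors with these sums, it minimizes $D_{\bj}(t)$ for every $t$, because $\operatorname{dist}(t,[j,j+1])^2$ is convex in $j$. We define the \emph{cost} and the \emph{gap}
\[
C(\bb)\coloneqq\|\bj(\bb)\|_2^2,\qquad\gamma_{\bb}(\bu)\coloneqq C(\bb-\bu)-C(\bb).
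\]
The cost is even and grows quadratically. It satisfies $C(\bb)\ge\|\bb\|_1$, with equality if $|b_c|\le k_c$ for all $c$. We call $\bb$ \emph{optimal} if $\gamma_{\bb}\ge0$ on $\Ker$, and \emph{strictly optimal} if $\gamma_{\bb}>0$ on $\Ker\setminus\{\zero\}$. The key step is that strict optimality always comes with a margin.

\begin{lemma}[Admissibility Widens Positive Gaps]\label{lem:gap}
If $\bA$ is admissible and $\bb$ is strictly optimal, then $\gamma_{\bb}(\bu)\ge2\|\bu\|_\infty$ for all $\bu\in\Ker$.
\end{lemma}
\begin{proof}
Fix a block $c$. Since $C$ is even, it suffices to prove that $\gamma_{\bb}(\bu)\ge2u_c$. We will move all other blocks far away and let $t$ sweep past block $c$.

We have $\operatorname{dist}(t,[j,j+1])^2=(t-j)^2-\theta(t-j)$, where $\theta(t)$ equals $0$, $t^2$ and $2t-1$ on $(-\infty,0]$, $[0,1]$ and $[1,\infty)$, respectively. The function $\tau(t)=\theta(t+1)-\theta(t)$ equals $0$ for $t\le-1$, equals $2$ for $t\ge1$, and has a positive derivative in between. Lowering the sum of block $l$ from $s$ to $s-1$ lowers one entry of value $\lceil s/k_l\rceil$ by one. Thus, for any $\tilde\bb\in\Z^B$ and $\bu\in\Ker$,
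\[
\Delta_{\bu}\coloneqq D_{\bj(\tilde\bb-\bu)}-D_{\bj(\tilde\bb)}=\gamma_{\tilde\bb}(\bu)-\sum_lT_{l,\bu},
\]
where, for $u_l\ge0$,
\begin{equation}\label{eq:T}
T_{l,\bu}(t)=\sum_{\tilde b_l-u_l<s\le\tilde b_l}\tau\bigl(t-\lceil s/k_l\rceil\bigr).
\end{equation}
For $u_l<0$, $T_{l,\bu}$ is minus the same sum over $\tilde b_l<s\le\tilde b_l-u_l$.

Choose an integer vector $\boldsymbol\lambda$ such that $\xi_l\coloneqq\boldsymbol\lambda^{\mathrm T}(\ba_l-\ba_c)$ is nonzero for all $l\ne c$. Then $\sum_l\xi_lu_l=0$ on $\Ker$. Let $\sigma_l=1$ if $\xi_l<0$ and $\sigma_l=0$ otherwise. For a positive integer $H$, we take
\[
\tilde b_l=b_l+k_l(H\xi_l-\sigma_l).
\]
This adds $H\xi_l-\sigma_l$ to each entry of block $l$ and leaves block $c$ in place. Expanding the squares gives $\gamma_{\tilde\bb}(\bu)=\gamma_{\bb}(\bu)+2\sum_l\sigma_lu_l$.

In particular, $\Delta_{\bu}\ge\gamma_{\bb}(\bu)-4\|\bu\|_1$ for all $H$ and $t$. This lower bound is positive for all nonzero $\bu$ outside a finite set $\mathcal F\subset\Ker\setminus\{\zero\}$. Let $t_1=\lceil b_c/k_c\rceil+1$, and choose $t_0<t_1$ such that $T_{c,\bu}(t_0)=0$ on $\mathcal F$. Then choose $H$ so large that $T_{l,\bu}=2\sigma_lu_l$ on $[t_0,t_1]$ for all $l\ne c$ and $\bu\in\mathcal F$. On that interval,
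\[
\Delta_{\bu}=\gamma_{\bb}(\bu)-T_{c,\bu}\qquad(\bu\in\mathcal F).
\]

Suppose that $\gamma_{\bb}(\bu)<2u_c$ for some $\bu$. Then $\bu\in\mathcal F$, $u_c>0$ and $\Delta_{\bu}(t_1)<0$. At $t_0$, the differences for all nonzero elements of $\Ker$ are positive. Let $t\in(t_0,t_1)$ be the first point at which one of them, say $\Delta_{\bu'}$, vanishes. Both $\bj(\tilde\bb)$ and $\bj(\tilde\bb-\bu')$ are minimizers at $t$.

Since $T_{c,\bu'}(t)=\gamma_{\bb}(\bu')>0$, we have $u'_c>0$, and the largest argument of $\tau$ in \eqref{eq:T} exceeds $-1$. Since $t<t_1$, the smallest is below $1$. Successive arguments differ by at most one, so one of them lies in $(-1,1)$. Therefore, $\Delta_{\bu'}'(t)<0$, contradicting \eqref{eq:slopes}.
\end{proof}

\begin{lemma}[Admissible Filters Are Block Sums]\label{lem:block}
If $\bA$ is admissible, then $\Ker=\{\zero\}$.
\end{lemma}
\begin{proof}
Raising $b_c$ by one changes the cost by $2\lfloor b_c/k_c\rfloor+1$. If $\bb$ is strictly optimal, Lemma~\ref{lem:gap} therefore gives
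\[
\gamma_{\bb\pm\be_c}(\bu)\ge2\|\bu\|_\infty-2\lceil|u_c|/k_c\rceil\ge0 .
\]
We draw two conclusions for a strictly optimal $\bb$.
\begin{enumerate}
\item[(i)] Each neighbor $\bb\pm\be_c$ is optimal.
\item[(ii)] If $\gamma_{\bb\pm\be_c}(\bu)=0$ and $\bu\ne\zero$, then $|u_c|=\|\bu\|_\infty$. If also $k_c\geq2$, then $\|\bu\|_\infty=1$.
\end{enumerate}

Assume that $\Ker\ne\{\zero\}$. Among the vectors that are not strictly optimal, let $\bb$ have the least cost $N$. Then $\bb\ne\zero$, and moving any nonzero entry of $\bb$ one unit toward zero gives a strictly optimal vector. By (i), $\bb$ is optimal, so $C(\bb-\bu)=N$ for some nonzero $\bu\in\Ker$. The same reasoning applies to $\bb-\bu$. By (ii), $|u_c|=\|\bu\|_\infty$ wherever $\bb$ or $\bb-\bu$ is nonzero, and hence wherever $\bu$ is nonzero. Thus,
\[
\bu/\|\bu\|_\infty=\one_P-\one_Q\in\Ker
\]
for disjoint sets with $|P|=|Q|$. We have $|P|\ge2$ because the $\ba_c$ are distinct, and $|P|\le N$ because $\|\bu\|_1\le2N$.

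Choose distinct $c,c'\in P$, and let $\bb_s=\one_P-\be_{c'}+s\be_c$. We claim that $\bb_s$ is strictly optimal for $0\le s<k_c$. This holds for $s=0$, since $C(\bb_0)<N$. If it first fails at some $s\geq1$, then $k_c\ge2$. By (i) and (ii), $\gamma_{\bb_s}(\bu')=0$ for some nonzero $\bu'=\one_{P'}-\one_{Q'}\in\Ker$ with $P',Q'$ disjoint. The cost of $\bb_s$ equals the sum of its entries, so the same is true of $\bb_s-\bu'$. That vector thus has no negative entry, which gives $P'\subseteq P\setminus\{c'\}$. But then $\one_{P'}$ and $\one_{Q'}$ have the same cost $|P'|<N$ and differ by $\bu'$. This contradicts the choice of $N$ and proves the claim.

By (i), $\bb^*\coloneqq\bb_{k_c}$ is optimal. Its cost exceeds the sum of its entries by two. Hence, no $\bj\in\{0,1\}^n$ has the output $\bz=\sum_lb^*_l\ba_l$, and so $R_{\bz}(1)\ge1$. Now consider $\bj(\bb^*)$ and $\bj(\bb^*-\one_P+\one_Q)$, which both have output $\bz$. The first has one entry equal to $2$, the second has one entry equal to $-1$, and all their other entries are $0$ or $1$. At $t=1$, both have $D_{\bj}=1$, so both are minimizers. Their slopes are $-2$ and $2$, contradicting \eqref{eq:slopes}.
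\end{proof}

For the rest of the argument, $\bA=\one^{\mathrm T}$ and $n\ge2$. Exponential tails make the log-likelihood nearly affine for large outputs, and this exposes a periodic term due to rounding.

\begin{lemma}[Exponential Tails Expose a Ripple]\label{lem:ripple}
Let each noise sample be the sum of a standard exponential variable and an independent variable $w'$. Assume that $G(s)=\E e^{sw'}$ is finite for real $s$ near $1$, and let $\omega=2\pi/\psi$. For each $x$, as $z\to\infty$,
\begin{equation}\label{eq:ripple}
\log\Lik(x,\psi;z)=\ell_z(x)-\frac{n(n-1)}{z}\chi(x)+O(z^{-2}).
\end{equation}
Here, $\ell_z$ is affine, and $\chi$ is continuous and $\psi$-periodic with first Fourier coefficient
\begin{equation}\label{eq:fourier}
\hat\chi_1=\frac{G(1+\ii\omega)}{2\pi\ii\,(1+\ii\omega)\,G(1)} .
\end{equation}
\end{lemma}
\begin{proof}
Let $W$ have the law of $w'$ reweighted by $e^{w'}/G(1)$. Its tails decay exponentially, and $f(t)=G(1)e^{-t}\Prob[W\le t]$. Let $V$ be independent of $W$, with pdf proportional to $e^{-s}$ on $[0,\psi]$, and let $N_x=\lceil(W-V+x)/\psi\rceil$. Integrating $f$ over $[\psi j-x,\psi j-x+\psi]$ gives
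\[
\Prob\bigl[\lfloor y_1\rfloor=j\bigr]=c_0\,e^{x-\psi j}\Prob[N_x\le j],
\]
with $c_0=G(1)(1-e^{-\psi})$. Take $n$ independent copies of $N_x$, with sum $X$. Counting the integer vectors with sum $z$ that dominate these copies entrywise yields
\[
\Lik=\frac{c_0^n\,e^{nx-\psi z}}{(n-1)!}\E\Bigl[1_{\{X\le z\}}\prod_{k=1}^{n-1}(z-X+k)\Bigr].
\]
Dropping the indicator causes an error that is exponentially small in $z$. The expectation is therefore
\[
z^{n-1}\Bigl(1+\frac{n(n-1)}{z}\bigl(\tfrac12-\E N_x\bigr)+O(z^{-2})\Bigr).
\]
This proves \eqref{eq:ripple} with $\chi(x)=\E N_x-x/\psi$. Up to a constant, $\chi(x)$ is the mean of the sawtooth $\lceil t\rceil-t$ at $t=(W-V+x)/\psi$. It is periodic, and it is continuous because $W-V$ has a pdf. The sawtooth has first Fourier coefficient $1/(2\pi\ii)$. Multiplying by $\E e^{\ii\omega W}=G(1+\ii\omega)/G(1)$ and $\E e^{-\ii\omega V}=1/(1+\ii\omega)$ gives \eqref{eq:fourier}.
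\end{proof}

The last ingredient compares finite steps with the limit $\psi\to\infty$, in which the ADC acts as a 1-bit converter.

\begin{lemma}[Sums Are Never Jointly Logconcave]\label{lem:scale}
For every logconcave pdf $f$, the function $(x,\psi)\mapsto\Lik(x,\psi;0)$ has a nonconvex superlevel set.
\end{lemma}
\begin{proof}
Let $L(s,\psi)=\Lik(-s,\psi;0)$ and $\bar F(s)=\int_s^\infty f$. Let $p_j$ be the noise mass of $[s+j\psi,s+(j+1)\psi)$. Assume that all superlevel sets of $L$ are convex.

As $\psi\to\infty$ and $s'\to s$, all quantized samples lie in $\{-1,0\}$ with probability tending to one, so $L(s',\psi)\to\bar F(s)^n$. Take the convex combination of $(s,\psi)$ and $(s_1,\psi_1)$ with weight $\psi_1^{-1/2}$ on the latter, and let $\psi_1\to\infty$. We obtain $\bar F(s)^n\ge\min\{L(s,\psi),\bar F(s_1)^n\}$. Letting $s_1\to-\infty$ gives the first inequality in
\[
\bar F(s)^n\ge L(s,\psi)\ge p_0^n+n(n-1)p_0^{n-2}p_1p_{-1}.
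\]
Since $\bar F(s)-p_0=\bar F(s+\psi)$, it follows that
\[
(n-1)p_0^{n-2}p_1p_{-1}\le\bar F(s)^{n-1}\bar F(s+\psi).
\]
Let $\beta\le\infty$ be the upper end of the support of $f$. Fix $s<\beta$ and let $s+\psi\uparrow\beta$. Then $p_0\to\bar F(s)$. By logconcavity of $\bar F$, we also have $p_1/\bar F(s+\psi)\ge1-\bar F(s+\psi)/\bar F(s)\to1$. Thus,
\begin{equation}\label{eq:edge}
(n-1)\int_{2s-\beta}^sf\le\int_s^\beta f .
\end{equation}
If $\beta=\infty$, this fails for large $s$. Reflecting the noise corresponds to the linear map $(s,\psi)\mapsto(-s-\psi,\psi)$, so the mirror image of \eqref{eq:edge} holds too. The support is therefore bounded, and we normalize it to $[0,1]$.

Let $q_1,\dots,q_4$ be the masses of its four quarters. By \eqref{eq:edge}, its mirror image, and logconcavity,
\[
\frac1{n-1}\ge\frac{q_2}{q_1}\ge\frac{q_3}{q_2}\ge\frac{q_4}{q_3}\ge n-1 .
\]
Hence, $n=2$ and all $q_i=1/4$. The concave function $\log f$ then vanishes somewhere inside each quarter, so it is nowhere positive. As $f$ integrates to one, it is uniform.

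In this last case, take $s=(11+\epsilon)/30$ and $\psi=(12+4\epsilon)/30$ with $|\epsilon|$ small. Then $(p_{-1},p_0,p_1)=(11+\epsilon,12+4\epsilon,7-5\epsilon)/30$, and
\[
L=p_0^2+2p_{-1}p_1=(298+6\epsilon^2)/900 .
\]
A strict local minimum along a line contradicts our assumption.
\end{proof}

We can now assemble the main result.

\begin{proof}[Proof of Theorem~\ref{th:main}]
a) If $\bA$ is a block sum, the likelihood of an attainable output is a product over blocks of the likelihoods in Lemma~\ref{lem:sum}. Otherwise, $\bA$ is not admissible by Lemma~\ref{lem:block}, and Lemma~\ref{lem:limit} applies.

b) The moment generating functions of exponential, Laplace, Gumbel and logistic noise are $G(s)/(1-s)$, with $G(s)$ equal to
\[
1,\quad\frac1{1+s},\quad\Gamma(2-s),\quad\Gamma(1+s)\Gamma(2-s),
\]
respectively. These correspond to $w'=0$, $-X_1$, $-\log X_2$ and $\log(X_1/X_2)$, where the $X_k$ are independent gamma variables of shape $k$. Added Gaussian noise of variance $\sigma^2$ multiplies $G$ by $e^{\sigma^2s^2/2}$. In every case, Lemma~\ref{lem:ripple} applies and $\hat\chi_1\ne0$. A nonconstant periodic function violates convexity at some three points. By \eqref{eq:ripple}, $\log\Lik$ violates concavity at those points for all large $z$.

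For Laplace noise, let $z'=-n-z$. By symmetry, $\Lik(x,\psi;z')=\Lik(-x,\psi;z)$. Up to a term that does not depend on $x$, the logarithm of the product is
\[
-\frac{n(n-1)}z\bigl(\chi(x)+\chi(-x)\bigr)+O(z^{-2}).
\]
The periodic function in parentheses has first Fourier coefficient
\[
2\operatorname{Re}\hat\chi_1=\frac2\pi\operatorname{Im}\frac1{(1+\ii\omega)(2+\ii\omega)}\ne0 .
\]
Choose $2K+1$ increasing points at which it alternately attains its maximum and its minimum, starting with a maximum. For large $z$, the product is larger at each of the $K$ minimizing points than at the two adjacent points. By continuity, it has at least $K$ local maxima.

c) This is Lemma~\ref{lem:scale}.
\end{proof}

\begin{remark}[Two Assumptions That Lemma~\ref{lem:sum} Needs]
First, the ADC must not saturate. Suppose that it has at least three levels and that its top cell is $[1,\infty)$. For the sum $z=n-2$, the limit in the proof of Lemma~\ref{lem:limit} becomes $\min\{2(t-1)^2,t^2\}$ on $t\ge1$. This is not convex, so logconcavity fails for coarse steps.

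Second, the summed samples cannot have separate locations $x_1,x_2$. The likelihood would be periodic in the direction $(1,-1)$, and logconcavity would make it constant in that direction. This is impossible, because Gaussian convolution is injective on bounded functions and the region in Figure~\ref{fig:regions}b is not invariant under all such shifts.
\end{remark}

\appendix[Truncated Gaussians]
We prove the estimate used in Lemma~\ref{lem:sum}, with the notation introduced there. It involves neither $n$ nor $z$. The only tabulated values we need are $\bar\Phi(1)<1/6$ and $0.0013<\bar\Phi(3)<0.0014$.

\begin{lemma}[Gaussian Cells Have Enough Curvature]\label{lem:gauss}
If $h\ge1$, then $r\le1/4$, and \eqref{eq:Gamma} holds for every grid $(t_l)_{l\in\Z}$ of spacing $2h$.
\end{lemma}
\begin{proof}
\emph{Monotonicity.} The function $m$ is odd, and $0<m'<1$ by \eqref{eq:kappa}. Hence, $0<m(t)<t$ for $t>0$. Fix $t>0$, and let $\varphi$ be the truncated pdf that defines $m=m(t)$. The difference $\varphi(m+u)-\varphi(m-u)$ is positive for $0<u<h-m$ and at most zero for larger $u$. Its integral against $u$ over $(0,\infty)$ vanishes, so its integral against $u^3$ is at most zero. The latter is the third central moment, which equals $v'(t)$. Thus, the even function $v$ is nonincreasing in $|t|$.

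It follows that $\delta(t)\coloneqq m(t+h)-m(t-h)$ is positive, even, and nonincreasing in $|t|$. The odd function $d(t)=\delta(t-h)-\delta(t+h)$ is then nonnegative for $t\ge0$. Since $(\log r)'=-d/2$, both $r$ and $\eta\coloneqq r/\kappa$ are even and nonincreasing in $|t|$. In particular,
\[
r\le r(0)\le\frac{\bar\Phi(h)}{1-2\bar\Phi(h)}\le\frac14 .
\]
By telescoping, and because $\delta\le\delta(0)=2m(h)$,
\begin{equation}\label{eq:tele}
\sum_{t_l\ge0}d(t_l)\le2m(h),\qquad\sum_{t_l<0}|d(t_l)|\le2m(h).
\end{equation}
For $t\ge0$, we also have $d(t)\le2m(t)$, since $m(2h+t)\ge m(2h-t)$. Therefore, $d(t)\le2\min\{t,h\}$.

Let $\mu_h=h-m(h)$. This is the mean of a standard normal variable restricted to $[0,2h]$, so it increases with $h$. The ratio $\mu_h/h$ is the mean of the pdf proportional to $e^{-h^2u^2/2}$ on $[0,2]$, so it decreases with $h$. Moreover,
\[
\mu_{3/2}=\frac{\phi(0)-\phi(3)}{1/2-\bar\Phi(3)}>0.79 .
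\]
We will use that the Mills ratio $M(u)=\bar\Phi(u)/\phi(u)=\int_0^\infty e^{-us-s^2/2}\,\mathrm ds$ is logconvex and at most $1/u$ for $u>0$.

\emph{The case $1\le h\le3/2$.} By \eqref{eq:kappa}, $\eta(0)\le M(h)/(2h)\le1/(2h^2)$. By \eqref{eq:tele},
\begin{align*}
\Theta\le8m(h)^2\eta(0)&\le4(1-\mu_h/h)^2\\
&\le4(1-0.79/1.5)^2<0.9 .
\end{align*}

\emph{The case $h\ge3/2$.} Here, $m(h)\le h-0.79$. At most one grid point lies in $(-h,h)$. After reflecting the grid if necessary, all negative grid points are at most $-h$.

We have $0.498\le g(h)\le1/2$. Hence, \eqref{eq:kappa} gives $\kappa(h)\ge2\phi(0)\mu_h\geq0.63$, and
\[
r(h)^2=\frac{g(3h)}{g(h)}\le\frac{\phi(2h)}{3\cdot0.498}\le\bigl(0.52\,e^{-h^2}\bigr)^2 .
\]
By \eqref{eq:tele}, the negative grid points contribute to $\Theta$ at most
\[
4m(h)^2\eta(h)\le3.32\,(h-0.79)^2e^{-h^2}<0.18 .
\]
The last bound holds at $h=3/2$, and the middle expression decreases from there on because $h(h-0.79)>1$.

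By \eqref{eq:tele} and the bound on $d$, the remaining grid points contribute at most $4m(h)\sup_{0\le t\le h}t\,\eta(t)$. For $0\le t\le h$, we have $g(t\pm2h)\le\bar\Phi(h\pm t)$ and $h-m(t)\ge0.79$. Keeping only the second term in \eqref{eq:kappa}, we obtain
\[
\eta(t)\le\frac{\sqrt{M(h+t)M(h-t)}}{0.79}\,e^{-ht}.
\]
By logconvexity, the product under the root is at most $M(0)M(2h)\le\sqrt{\pi/2}/(2h)$. Together with $te^{-ht}\le1/(eh)$, this gives $t\,\eta(t)\le0.37\,h^{-3/2}$. The contribution is thus at most
\[
1.48\,(h-0.79)\,h^{-3/2}<0.65,
\]
where the left-hand side is largest at $h=2.37$. In total, $\Theta<0.83$.
\end{proof}

\begin{thebibliography}{15}
\bibitem{Pla2022}
P.~del Aguila Pla, A.~Boquet-Pujadas, and J.~Jald\'en, ``Convex quantization preserves logconcavity,'' arXiv:2206.05598, 2022.
\bibitem{Prekopa1973}
A.~Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol.~34, pp.~335--343, 1973.
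\bibitem{Pratt1981}
J.~W. Pratt, ``Concavity of the log likelihood,'' \emph{J. Amer. Statist. Assoc.}, vol.~76, pp.~103--106, 1981.
\bibitem{Burridge1982}
J.~Burridge, ``Some unimodality properties of likelihoods derived from grouped data,'' \emph{Biometrika}, vol.~69, pp.~145--151, 1982.
\bibitem{Fotakis2021}
D.~Fotakis, A.~Kalavasis, V.~Kontonis, and C.~Tzamos, ``Efficient algorithms for learning from coarse labels,'' in \emph{Proc. Conf. Learning Theory}, 2021, arXiv:2108.09805.
\bibitem{Kalavasis2026}
A.~Kalavasis, A.~Mehrotra, M.~Zampetakis, F.~Zhou, and Z.~Zhu, ``Mean estimation from coarse data: Characterizations and efficient algorithms,'' arXiv:2602.23341, 2026.
\bibitem{Kalavasis2025}
A.~Kalavasis, A.~Mehrotra, and F.~Zhou, ``Can SGD select good fishermen? Local convergence under self-selection biases and beyond,'' preprint, 2025.
\bibitem{Schuchman1964}
L.~Schuchman, ``Dither signals and their effect on quantization noise,'' \emph{IEEE Trans. Commun. Technol.}, vol.~12, pp.~162--165, 1964.
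\bibitem{Widrow2008}
B.~Widrow and I.~Koll\'ar, \emph{Quantization Noise}. Cambridge University Press, 2008.
\bibitem{Moschitta2015}
A.~Moschitta, J.~Schoukens, and P.~Carbone, ``Information and statistical efficiency when quantizing noisy DC values,'' \emph{IEEE Trans. Instrum. Meas.}, vol.~64, 2015, arXiv:1804.10402.
\bibitem{Rapp2019}
J.~Rapp, R.~M.~A. Dawson, and V.~K. Goyal, ``Estimation from quantized Gaussian measurements: When and how to use dither,'' \emph{IEEE Trans. Signal Process.}, vol.~67, 2019, arXiv:1811.06856.
\bibitem{Patel2010}
A.~Patel and B.~Kosko, ``Optimal mean-square noise benefits in quantizer-array linear estimation,'' \emph{IEEE Signal Process. Lett.}, vol.~17, no.~12, 2010.
\bibitem{Efron1965}
B.~Efron, ``Increasing properties of P\'olya frequency functions,'' \emph{Ann. Math. Statist.}, vol.~36, pp.~272--279, 1965.
\bibitem{JoagDev1983}
K.~Joag-Dev and F.~Proschan, ``Negative association of random variables with applications,'' \emph{Ann. Statist.}, vol.~11, pp.~286--295, 1983.
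\bibitem{Keilson1971}
J.~Keilson and H.~Gerber, ``Some results for discrete unimodality,'' \emph{J. Amer. Statist. Assoc.}, vol.~66, pp.~386--389, 1971.
\end{thebibliography}

\end{document}
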